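# Learning and Testing Nearly Tree-Structured Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $\varepsilon$-approximate tree for an $n$-variate Gaussian takes $\widetilde\Theta(n/\varepsilon)$ samples if the Gaussian is tree-structured, and $\widetilde\Theta(n^2/\varepsilon^2)$ samples in general [Gayen et al. 2024; Wang et al. 2024]. We ask what happens between these two cases, and how many samples it takes to find out which case one is in.

For Gaussians within KL divergence $\tau\le n$ of a tree model, we show that the sample complexity of structure learning is
$$\Theta\!\left(\frac{n\log n}{\varepsilon}+\frac{n\,\tau\log(2+\tau)}{\varepsilon^2}\right).$$
The bound is tight up to absolute constants for every $\tau$, and the Chow–Liu algorithm attains it without knowing $\tau$. The logarithm in the second term depends on the distance to a tree, and not on the number of trees.

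We then show that testing is as hard as learning. Testing whether a Gaussian is tree-structured takes $\Theta(n\log n/\varepsilon)$ samples, and estimating its distance from the tree models takes $\Theta(n^2\log n/\varepsilon^2)$ samples. More generally, the displayed number of samples suffices to distinguish distance at most $\tau$ from distance at least $\tau+\varepsilon$. This is optimal up to constants when $\tau\le\varepsilon$ or $\tau\ge\log^5 n$, and up to polylogarithmic factors otherwise.

## 1 Introduction

Tree models are among the few families of high-dimensional distributions that can be fitted by maximum likelihood in polynomial time. They are therefore often used for data that are only roughly tree-structured. The available finite-sample guarantees in KL divergence either assume that the model is exactly right or assume nothing about it.

Let $P$ be an $n$-variate Gaussian. For a spanning tree $T$ on $[n]$, let $P_T$ be the $T$-structured distribution closest to $P$ in KL divergence, and put
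$$\mathsf{opt}(P)=\min_T \mathsf{D_{KL}}(P\|P_T).$$
A tree $T$ is *$\varepsilon$-approximate* if $\mathsf{D_{KL}}(P\|P_T)\le \mathsf{opt}(P)+\varepsilon$. The Chow–Liu algorithm [CL68] returns a maximum spanning tree $\widehat T$ of the empirical pairwise mutual informations.

Gayen, Kale and Sen [GKS24], and independently Wang et al. [WGTAB24], found a quadratic gap for this problem. It takes $\widetilde\Theta(n/\varepsilon)$ samples in the *realizable* case $\mathsf{opt}(P)=0$, and $\widetilde\Theta(n^2/\varepsilon^2)$ samples in the *non-realizable* case. In [GKS24] the gap is traced to the difference between testing and estimating one Gaussian mutual information.

Someone who wants to use the smaller sample size faces two questions. How far from a tree may $P$ be before the faster rate is lost? Can this be checked from samples, more cheaply than by learning the tree? We answer both.

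### 1.1 Our results

Write $\bar\tau=\min(\tau,n)$. For $m$ samples and $\varepsilon,\delta\in(0,1)$, define
$$\mathcal R(\tau,\delta)=\frac{n\log(n/\delta)}{m}+\sqrt{\frac{n\bar\tau\log((2+\bar\tau)/\delta)}{m}},\qquad m^*=\frac{n\log n}{\varepsilon}+\frac{n\bar\tau\log(2+\bar\tau)}{\varepsilon^2}.$$
We state the results for zero-mean Gaussians. Taking differences of pairs of samples, as in [GKS24], handles unknown means with twice as many samples.

Our main result is a guarantee for the unmodified Chow–Liu algorithm. It needs no assumption on edge strengths, degrees or the condition number.

**Theorem 1.1.** *Let $P$ be an $n$-variate Gaussian with $\mathsf{opt}(P)\le\tau$, and let $m\ge3$. With probability at least $1-\delta$,*
$$\mathsf{D_{KL}}(P\|P_{\widehat T})\le \mathsf{opt}(P)+C\,\mathcal R(\tau,\delta).$$
*In particular, $O(m^*)$ samples give an $\varepsilon$-approximate tree with probability at least $9/10$.*

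By the AM–GM inequality, $O(n\log n/\varepsilon)$ samples give $\mathsf{D_{KL}}(P\|P_{\widehat T})\le1.01\,\mathsf{opt}(P)+\varepsilon$ for every Gaussian. So the quadratic gap disappears once a small multiplicative error is allowed.

The next result shows that Theorem 1.1 is tight, including both logarithms.

**Theorem 1.2.** *Let $n$ exceed an absolute constant, and let $\varepsilon\in(0,1)$ and $\tau\ge0$. Any algorithm that outputs an $\varepsilon$-approximate tree with probability at least $9/10$, for every Gaussian with $\mathsf{opt}(P)\le\tau$, needs $\Omega(m^*)$ samples.*

We turn to the second question. A *$(\tau,\varepsilon)$-tester* distinguishes $\mathsf{opt}(P)\le\tau$ from $\mathsf{opt}(P)\ge\tau+\varepsilon$ with probability at least $9/10$.

**Theorem 1.3.** *For $m\ge2n$, Algorithm 1 computes in $O(mn^2)$ time a number $\widehat{\mathsf{opt}}$ such that, with probability at least $9/10$,*
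$$|\widehat{\mathsf{opt}}-\mathsf{opt}(P)|\le C\,\mathcal R(\mathsf{opt}(P),1/20).$$
*Consequently there is a $(\tau,\varepsilon)$-tester that uses $O(m^*)$ samples.*

**Theorem 1.4.** *Let $n$ exceed an absolute constant and let $\varepsilon\in(0,1)$. If $\tau\le\varepsilon$ or $\tau\ge\log^5n$, every $(\tau,\varepsilon)$-tester needs $\Omega(m^*)$ samples. For all other $\tau$ it needs $\Omega(m^*/\log^8n)$ samples.*

Taking $\tau=0$, testing tree structure needs $\Theta(n\log n/\varepsilon)$ samples. Taking $\tau=n$, estimating $\mathsf{opt}(P)$ within $\pm\varepsilon$ needs $\Theta(n^2\log n/\varepsilon^2)$ samples. These are also the costs of realizable and non-realizable learning. By comparison, for unstructured discrete distributions, testing is often polynomially cheaper than learning, and estimating a distance often saves a logarithmic factor [VV11, CJKL22].

### 1.2 Additional related works

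Finite-sample guarantees for Chow–Liu without parameter assumptions were first obtained for discrete distributions [BGPTV23, DP21]. Misspecified tree models have been studied through error exponents [TATW11], low-order marginals [BBK21] and online learning [BGJSV24]. Rates that improve with the error of the best hypothesis are familiar in supervised learning [SST10]. We know of no such rate for $\varepsilon$-approximate trees.

Discrete Bayesian networks are tested in [CDKS17, ABCY23], and identity covariance in [CM13]. Graph properties are tested under a minimum signal strength in [NLL19], and from covariance queries in [BCLZ26]. Our bias correction is that of the Gaussian entropy estimator in [CLZ15]. Our testing lower bound uses moment matching, as in support size estimation [WY19].

**Comparison with [GKS24, WGTAB24].** These papers treat $\tau=0$ and unrestricted $\tau$, with lower bounds $\Omega(n/\varepsilon)$ and $\Omega(n^2/\varepsilon^2)$.

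1. From them and [BGPTV23] we take the idea of comparing two edges through the empirical chain rule. In their realizable analysis, half of the resulting conditional informations vanish. Here none need vanish, and we must control their sum over many edge exchanges.
2. They use a union bound over all small sets of variables, which pays $\log n$. We obtain $\log(2+\tau)$ by a covering argument for nearly tied edges.
3. The non-realizable upper bound is stated in [GKS24] as $O(n^2/\varepsilon^2+\log(n/\delta))$. Theorem 1.2 shows that $\log n$ must multiply the first term, as it does in [WGTAB24]. The $\widetilde\Theta$ claim of [GKS24] is unaffected.

The case $\tau=0$ of Theorem 1.2 is a standard Fano argument; see [Koe20] for Ising trees. Grouping edges by strength also appears in [DP21].

**Organization of the paper.** Section 2 has the preliminaries and Section 3 an overview. Section 4 studies the errors of the empirical mutual informations. Section 5 proves the learning results, and Section 6 the testing results.

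## 2 Preliminaries

Logarithms are natural unless a base is shown. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. All Gaussians are nonsingular, and $n\ge2$. Our quantities are invariant under rescaling coordinates. In the upper bounds we therefore identify a vertex with its standardized variable, which is a unit vector for the covariance inner product.

For an edge $e=xy$ with correlation $\rho_e$, put
$$w(e)=I(x;y)=-\tfrac12\log(1-\rho_e^2)\ge\rho_e^2/2,\qquad \mathsf{snr}(e)=\frac{\rho_e^2}{1-\rho_e^2}.$$
The same formula gives $I(x;y\mid z)$ in terms of the partial correlation. A hat denotes a quantity computed from the empirical covariance matrix. The *noise* of $e$ is $N(e)=\widehat w(e)-w(e)$. Functions on edges extend to trees by summation. The chain rule
$$I(x;y)-I(x;z)=I(x;y\mid z)-I(x;z\mid y)\tag{1}$$
also holds with hats [GKS24].

Let $J(P)=-\frac12\log\det(\text{correlation matrix of }P)$ be the total correlation. By [CL68],
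$$\mathsf{D_{KL}}(P\|P_T)=J(P)-w(T).$$
Fix a maximum-weight spanning tree $T^*$, and let $D(T)=w(T^*)-w(T)$ be the excess divergence of $T$. Let $\mathsf{path}(e)$ be the path in $T^*$ between the endpoints of $e$, and put
$$\mathsf{gap}(e)=\min_{f\in\mathsf{path}(e)}w(f)-w(e).$$

**Fact 2.1.** *We have $w(e)\le w(f)$ for all $f\in\mathsf{path}(e)$. For every spanning tree $T$ there is a bijection $\pi:T\to T^*$ with $\pi(e)\in\mathsf{path}(e)$ [Bru69]. Hence $\sum_{e\in T}\mathsf{gap}(e)\le D(T)$.*

Delete the edges of $T^*$ one at a time, in some order. Deleting $f=uv$ splits its current component into subtrees $A\ni u$ and $B\ni v$. We call $(A,B,f)$ a *cut*, and $\kappa=I(A;B)-w(f)\ge0$ its *slack*.

**Fact 2.2.** *(i) For every deletion order, the slacks sum to $\mathsf{opt}(P)$.*

*(ii) Root $T^*$ anywhere and list the vertices with parents before children. Then the quantities $I(x;\text{earlier vertices}\mid\mathrm{pa}(x))$, over all non-root $x$, sum to $\mathsf{opt}(P)$.*

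Both parts follow by telescoping the identity $J(A\cup B)=J(A)+J(B)+I(A;B)$ for marginals.

**Fact 2.3.** *If $K$ is an $s\times s$ correlation matrix with $-\frac12\log\det K\le\tau$, then $\|K\|_{\rm op}\le2+4\tau$ and $\|K-I\|_F^2\le4s\min(\tau,s)$.*

*Proof.* The eigenvalues satisfy $\sum(\mu-1-\log\mu)\le2\tau$. Each term is nonnegative, at least $\mu/2-1$, and at least $(\mu-1)^2/(2\max(\mu,1))$. Also $\mu\le s$ and $\|K-I\|_F^2\le s^2$. ∎

**Fact 2.4** (Fano's inequality, see [DW13]). *Let a parameter be uniform on a finite set, and suppose that each fixed output is successful for at most a fraction $p$ of the parameters. Then any algorithm succeeds with probability at most $(I(\text{parameter};\text{data})+\log2)/\log(1/p)$.*

**Fact 2.5.** *For every integer $r\ge1$ there are distributions $\nu_0,\nu_1$ on $\{0,\dots,7r^2\}$ with the same first $r$ moments, such that $\nu_0(0)=0$ and $\nu_1(0)\ge2/3$.*

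*Proof.* A polynomial that is within $1/3$ of $\mathbf 1[s=0]$ on $\{0,\dots,R\}$ has degree at least $\sqrt{R/6}$ [NS94]. Take $R=7r^2$. By linear programming duality, some signed measure of $\ell_1$ norm $1$ annihilates all polynomials of degree at most $r$ and gives $0$ mass at least $1/3$. Take $\nu_1$ and $\nu_0$ to be twice its positive and negative parts. ∎

## 3 Overview of our results

One algorithm gives all of our upper bounds.

> **Algorithm 1: Chow–Liu with a distance estimate**
>
> 1. Compute the empirical correlation matrix $\widehat K$ and the weights $\widehat w$.
> 2. Output a maximum spanning tree $\widehat T$ for $\widehat w$.
> 3. If $m\ge2n$, also output $\widehat{\mathsf{opt}}=-\frac12\log\det\widehat K-\widehat w(\widehat T)-b_{n,m}$, where
> $$b_{n,m}=\tfrac12\sum_{i=0}^{n-1}\big(\mathbb E\log\chi^2_m-\mathbb E\log\chi^2_{m-i}\big).$$

**One cut.** Chow–Liu errs when noise makes it prefer a slightly lighter edge across a cut. There may be order $n^2$ such edges. However, their endpoints lie in two nearly tree-structured sets, in which residuals along disjoint paths are nearly orthogonal. This lets us group the edges into $\mathrm{poly}(2+\tau)$ classes with nearly the same noise, up to an error that is paid for by the gap. Chaining then bounds the noise at a cut of slack $\kappa$ by about $\sqrt{\kappa\log(2+\tau)/m}+\log n/m$.

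**From cuts to trees.** For a single deletion order, many edges of a competing tree may cross the same cut. We construct three deletion orders that do not depend on the competing tree. After a small modification, the edges of any tree can be assigned to *distinct* cuts of these orders. The slacks sum to at most $3\tau$, so Cauchy–Schwarz gives Theorem 1.1. The same inequality bounds the overfitting in $\widehat w(\widehat T)$, which is the main error in Theorem 1.3.

**Lower bounds.** For large $\tau$, a budget of $\tau$ pays for about $\tau$ noisy copies of a hidden factor, which we call hubs. The other variables are weakly correlated with the factor, and so are almost indifferent between the hubs. Finding the hub that each one slightly prefers costs $\log\tau$. For testing, we let the number of preferred hubs be random. The best tree depends on whether this number is zero, whereas the samples reveal only its low moments.

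## 4 Proofs of mutual information bounds

Throughout Section 4 and Section 5.1, $\mathsf{opt}(P)\le\tau$ and $m\ge3$. Put
$$p_0=\log(8/\delta)\ge2,\qquad L=p_0+4\log n,\qquad\lambda=L/m.$$

### 4.1 Moments of the empirical mutual information

**Lemma 4.1.** *For $p\ge2$, $\ \|\widehat I(x;y)-I(x;y)\|_p\lesssim|\rho_{xy}|\sqrt{p/m}+p/m$. The same holds for $I(x;y\mid z)$, with the partial correlation in place of $\rho_{xy}$.*

*Proof.* Suppose there are $k\ge2$ samples. Write the sample vectors as $\mathbf x$ and $\mathbf y=\rho\mathbf x+\sqrt{1-\rho^2}\,\mathbf g$, where $\mathbf x,\mathbf g$ are independent $N(0,I_k)$. Let $\Pi$ be the projection orthogonal to $\mathbf x$. Then
$$\widehat I=\log\frac{|\mathbf y|}{|\Pi\mathbf y|}=I+\xi+\zeta,\qquad\xi=\log\frac{|\mathbf y|}{|\mathbf g|},\quad\zeta=\log\frac{|\mathbf g|}{|\Pi\mathbf g|}\ge0.$$
The variable $e^{-2\zeta}$ is $\mathrm{Beta}(\frac{k-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$. Hence
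$$\Pr[\zeta>t]\le e^{-(k-1)t}.\tag{2}$$

The variable $\xi$ is symmetric, and vanishes if $\rho=0$. For $\rho\ne0$ its law is classical [Pit39], and we bound it directly. The quadratic form $e^{-t}y_i^2-e^tg_i^2$ in $(x_i,g_i)$ has trace $-2\sinh t$ and determinant $-\rho^2$. Its eigenvalues are thus $|\rho|e^{-s}$ and $-|\rho|e^s$, where $|\rho|\sinh s=\sinh t$. Chernoff's bound for two independent $\chi^2_k$ variables gives
$$\Pr[\xi>t]\le(\cosh s)^{-k}=(1+\rho^{-2}\sinh^2t)^{-k/2}.$$
At $t=3|\rho|\sqrt{h/k}+2h/k$ this is at most $e^{-h}$. Indeed, for $h\le k$ we have $1+9h/k\ge e^{2h/k}$, and for $h>k$ we have $\cosh^2t\ge e^{4h/k}/4\ge e^{2h/k}$. Integrating the two tails proves the first claim.

For the second claim, condition on the sample vector of $z$ and project orthogonally to it. This leaves $k=m-1$ independent samples of the residuals of $x$ and $y$ given $z$. ∎

Define a norm on random variables, and a pseudometric on edges, by
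$$[Z]=\sup_{2\le p\le L}\sqrt{m/p}\,\|Z\|_p,\qquad d(e,e')=[N(e)-N(e')].$$
Lemma 4.1 gives $[N(e)]\lesssim|\rho_e|+\sqrt\lambda$. Together with (1), it also gives
$$d(xy,xz)^2\lesssim I(x;y\mid z)+I(x;z\mid y)+\lambda=2I(x;y\mid z)+w(xz)-w(xy)+\lambda.$$
Let $A,B$ be disjoint, $a,a'\in A$ and $b,b'\in B$. Passing from $ab$ to $a'b$ to $a'b'$, we get
$$d(ab,a'b')^2\lesssim2I(a;B\mid a')+2I(b;A\mid b')+w(a'b')-w(ab)+\lambda.\tag{3}$$

We need two maximal inequalities. First, by Markov's inequality with $p=L$ and a union bound, there is an event $\mathcal E$ of probability at least $1-\delta/8$ on which, for all edges $e,e'$,
$$|N(e)-N(e')|\lesssim\sqrt\lambda\,d(e,e'),\qquad|N(e)|\lesssim|\rho_e|\sqrt\lambda+\lambda.\tag{4}$$
Second, if $s\le n^4$ and $[Z_1],\dots,[Z_s]\le h$, then taking $p=p_0+\log s$ gives
$$\big\|\max_i|Z_i|\big\|_{p_0}\lesssim h\sqrt{(p_0+\log s)/m}.\tag{5}$$

### 4.2 Nearly tied edges across a cut

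**Lemma 4.2.** *If $\mathsf{snr}(xy)$ and $\mathsf{snr}(yz)$ are both at most $\frac32\mathsf{snr}(xz)$, then $I(x;z\mid y)\ge\rho_{xz}^2/32$.*

*Proof.* Let $\rho=|\rho_{xz}|$ and $t=|\rho_{xy}\rho_{yz}|$. The hypothesis gives $1/(1-t)\le(1+\rho^2/2)/(1-\rho^2)$. Therefore
$$\frac{\rho-t}{1-t}=1-\frac{1-\rho}{1-t}\ge\frac{\rho-\rho^2/2}{1+\rho}\ge\frac\rho4.$$
Since $(1-\rho_{xy}^2)(1-\rho_{yz}^2)\le(1-t)^2$, the partial correlation of $x$ and $z$ given $y$ has absolute value at least $\rho/4$. ∎

Fix a cut $(A,B,f)$ with $f=uv$ and slack $\kappa$. An edge $e=ab$ with $a\in A$ and $b\in B$ is a *rival* if $\mathsf{snr}(f)\le\frac32\mathsf{snr}(e)$. For a rival put $g(e)=w(f)-w(e)$. The definitions and Fact 2.1 give
$$0\le g(e)\le\rho_e^2/4,\qquad I(A;B\mid u)\le\kappa,\qquad I(A;B\mid a)\le\kappa+g(e).\tag{6}$$
The same bounds hold with $v,b$ in place of $u,a$.

**Lemma 4.3.** *Let $e$ be a rival. If $\mathsf{path}(e)$ contains an edge $f'\ne f$ with $\mathsf{snr}(f')\le\frac32\mathsf{snr}(e)$, then $\rho_e^2\le32\kappa$. In all cases, $g(e)\le\mathsf{gap}(e)+8\kappa$.*

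*Proof.* By symmetry, let $f'$ lie between $a$ and $u$. Fact 2.1 gives $w(au)\le w(f')$ and $w(ub)\le w(f)$. By Lemma 4.2 and (6), $\rho_e^2/32\le I(a;b\mid u)\le\kappa$.

If $f$ is a lightest edge of $\mathsf{path}(e)$, then $g(e)=\mathsf{gap}(e)$. Otherwise the first claim applies to a lightest edge, and $g(e)\le\rho_e^2/4\le8\kappa$. ∎

The next lemma is the source of the factor $\log(2+\tau)$.

**Lemma 4.4.** *Let $\kappa\le1$ and $0<\eta\le1/4$. There is a set of at most $(C(1+\tau)/\eta)^2$ edges that contains, for each rival $e$, an edge $e'$ with*
$$d(e,e')^2\lesssim\eta\kappa+\mathsf{gap}(e)+\lambda.$$

*Proof.* **Step 1: a linear model for the cut.** Let $\mathcal A$ be the span of the variables in $A$. Apply an invertible linear map to the variables in $B$, to obtain a vector $Y$ whose conditional covariance given $A$ is the identity. Define $M:\mathcal A\to\mathbb R^{|B|}$ by $Mz=\mathbb E[zY]$. For $V\subset\mathcal A$, let $\Pi_V$ project onto the orthogonal complement of $V$ in $\mathcal A$. Then
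$$I(A;B\mid V)=\tfrac12\log\det(I+M\Pi_VM^*).\tag{7}$$
We have $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$, and $\kappa+g(e)\le5/4$. So for every rival $e=ab$, (6) gives
$$\|M\Pi_u\|_F^2\lesssim\kappa,\qquad\|M\Pi_a\|_F^2\lesssim\kappa+g(e).\tag{8}$$

Root the subtree $A$ at $u$. For a vertex $a$ and a proper ancestor $y$ of $a$, let $z=\Pi_ya/|\Pi_ya|$. Let $c$ be the partial correlation of $a$ and $u$ given $y$, with $c=0$ if $y=u$. Call the path from $y$ to $a$ *bad* if
$$c^2>\eta\qquad\text{or}\qquad|M\Pi_uz|^2>\eta\|M\Pi_u\|_F^2.$$

**Step 2: there are few disjoint bad paths.** Take edge-disjoint bad paths from $y_i$ to $a_i$, for $i=1,\dots,s$, sorted by the depth of $y_i$. Let $z_i,c_i$ be the corresponding quantities.

List the vertices as follows. For each $i$ in turn, append the unlisted vertices on the way from $u$ to $y_i$, and then append the vertices of path $i$ below $y_i$. The latter vertices are all new, by the sorting and by edge-disjointness. Complete the list so that parents precede children throughout $T^*$.

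Let $E_i$ be the set of vertices listed before the part of path $i$ below $y_i$. It contains $u$, $y_i$, and both ends of all earlier paths. By the chain rule, $I(a_i;E_i\mid y_i)$ is at most the sum of $I(x;\text{earlier vertices}\mid\mathrm{pa}(x))$ over the vertices $x\ne y_i$ of path $i$. Fact 2.2(ii) therefore gives
$$\sum_iI(a_i;E_i\mid y_i)\le\tau.$$

This has two consequences. First, $\sum_ic_i^2\le2\tau$. Second, $z_i$ is independent of $y_i$, so
$$I(z_i;z_1,\dots,z_{i-1})\le I(z_i;E_i)=I(a_i;E_i\mid y_i).$$
Thus the $z_i$ have total correlation at most $\tau$. By Fact 2.3 their Gram matrix has norm at most $2+4\tau$, and so
$$\sum_i|M\Pi_uz_i|^2\le(2+4\tau)\|M\Pi_u\|_F^2.$$
Together these give $s\le(2+6\tau)/\eta$.

**Step 3: a partition with no bad paths.** While the remaining part of $A$ contains a bad path, choose one whose top vertex is deepest. Delete the first edge of that path, and remove the subtree below this edge as a piece. By the choice of the path, this piece contains no bad path. When no bad path remains, what is left is the last piece.

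The chosen paths are edge-disjoint, so there are at most $1+(2+6\tau)/\eta$ pieces. Let $a'$ be the top vertex of the piece containing $a$. Partition $B$ in the same way, rooted at $v$. The required set consists of all edges $a'b'$.

**Step 4: moving to the top of a piece.** Let $e=ab$ be a rival with $y=a'\ne a$. Then the path from $y$ to $a$ is not bad. Comparing (7) for $V=\{y\}$ and $V=\{y,z\}$ gives $I(a;B\mid y)\le|Mz|^2/2$. Moreover,
$$Mz=c\,|\Pi_yu|\,Mu+M\Pi_uz.$$
To bound the first term, note that
$$|\Pi_au|\ge|\Pi_{\{y,a\}}u|=\sqrt{1-c^2}\,|\Pi_yu|\ge|\Pi_yu|/2,$$
and that
$$|Mu|\,|\Pi_au|=\|(M-M\Pi_u)\Pi_a\|_F\le\|M\Pi_a\|_F+\|M\Pi_u\|_F.$$
With (8) and Lemma 4.3, we obtain
$$I(a;B\mid a')\lesssim\eta(\kappa+g(e))\lesssim\eta\kappa+\mathsf{gap}(e).\tag{9}$$
This bound is trivial when $a'=a$. By symmetry it also holds for $I(b;A\mid b')$.

By (3), it remains to bound $w(a'b')-w(e)$. Let $f'$ be a lightest edge of $\mathsf{path}(e)$. If $f'\in\mathsf{path}(a'b')$, then $w(a'b')\le w(f')=w(e)+\mathsf{gap}(e)$.

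Otherwise we may assume that $f'$ lies between $a$ and $a'$. Then $w(aa')\le w(f')\le w(f)$ and $w(a'b)\le w(f)$. Lemma 4.2 gives
$$w(a'b')-w(e)\le g(e)\le\rho_e^2/4\le8I(a;b\mid a'),$$
and (9) completes the proof. ∎

### 4.3 The noise at one cut

**Lemma 4.5.** *For each cut $(A,B,f)$ with slack $\kappa\le1$ there is a random variable $Z\ge0$ with*
$$\|Z\|_{p_0}\lesssim\sqrt{\kappa\,(p_0+\log(2+\tau))/m},$$
*such that on $\mathcal E$ every rival $e$ satisfies $N(e)-N(f)\le Z+\mathsf{gap}(e)/4+C\lambda$.*

*Proof.* Let $\mathcal N_0=\{f\}$. For $j\ge1$, let $\mathcal N_j$ be the set from Lemma 4.4 with $\eta=4^{-j}$. Put $\gamma=\mathsf{gap}(e)+\lambda$. For every $j\ge0$ there is $e_j\in\mathcal N_j$ with
$$d(e,e_j)\le C_1\sqrt{4^{-j}\kappa+\gamma}.$$
For $j=0$ this follows from (3), (6) and Lemma 4.3.

Let $Z_j$ be the maximum of $|N(x)-N(y)|$ over $x\in\mathcal N_j$ and $y\in\mathcal N_{j-1}$ with $d(x,y)\le4C_12^{-j}\sqrt\kappa$, or $0$ if there is no such pair. By (5),
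$$\|Z_j\|_{p_0}\lesssim2^{-j}\sqrt{\kappa\,(p_0+j+\log(2+\tau))/m}.$$
Hence $Z=\sum_{j\ge1}Z_j$ has the required norm.

Let $j^*$ be the largest $j\ge1$ with $4^{-j}\kappa\ge\gamma$, or $0$ if there is none. For $1\le j\le j^*$ the pair $(e_j,e_{j-1})$ occurs in $Z_j$. So $N(e_{j^*})-N(f)\le Z$. Finally $d(e,e_{j^*})\lesssim\sqrt\gamma$, and (4) gives
$$N(e)-N(e_{j^*})\le C\sqrt{\lambda\gamma}\le\mathsf{gap}(e)/4+C'\lambda.\qquad∎$$

## 5 Proofs of structure learning results

### 5.1 Structure learning upper bound

**Lemma 5.1.** *With probability at least $1-\delta$, every spanning tree $T$ satisfies*
$$N(T)-N(T^*)\le D(T)/2+C\,\mathcal R(\tau,\delta).$$

*Proof.* If $\tau>n$, sum the second bound in (4) over the edges of both trees. So assume $\tau\le n$.

Let $U$ be uniform on $[0,1)$ and independent of the samples. Define the *level* of an edge by
$$\ell(e)=\lfloor\log_{3/2}\mathsf{snr}(e)+U\rfloor,$$
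with $\ell(e)=-\infty$ if $\rho_e=0$. For two edges of the same level, the values of $\mathsf{snr}$ are within a factor $3/2$, and so are the values of $\rho^2$.

**Step 1: making $T$ optimal for the levels.** Starting from $T$, exchange a tree edge for an edge of higher level as long as this is possible. Call the result $T'$. Then $D(T')\le D(T)$.

Put $s_e=(3/2)^{\ell(e)-U}$ and $\Phi(e)=\frac12\log(1+s_e)$. An exchange that brings in $e$ raises $\Phi$ of the tree by at least
$$\frac12\log\frac{1+s_e}{1+2s_e/3}\ge\frac{s_e}{6(1+s_e)}\ge\frac{\rho_e^2}9.$$
The outgoing edge has a smaller $\rho^2$ than $e$. Since $\Phi(e)$ is a nondecreasing function of $w(e)$, we have $\Phi(T')\le\Phi(T^*)$. Thus
$$\sum_{e\in T\triangle T'}\rho_e^2\le18\,(\Phi(T^*)-\Phi(T)).$$
Next,
$$\mathbb E_U\Phi(e)=\int_0^1\tfrac12\log\big(1+(2/3)^x\,\mathsf{snr}(e)\big)\,dx$$
is a nondecreasing $1$-Lipschitz function of $w(e)$. The bijection in Fact 2.1 then gives $\mathbb E_U[\Phi(T^*)-\Phi(T)]\le D(T)$. On $\mathcal E$ we have $|N(e)|\le\rho_e^2/72+C\lambda$, and therefore
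$$\mathbb E_U[N(T)-N(T')]\le D(T)/4+Cn\lambda.\tag{10}$$

**Step 2: three deletion orders.** Neither $T'$ nor $T^*$ admits an exchange that raises a level. So for each $t$, the edges of level at least $t$ in either tree have the same components as the graph of all edges of level at least $t$.

For a level $t$, call the components of the graph of edges of level greater than $t$ *clusters*. The level-$t$ edges of $T^*$ and of $T'$ form forests $F_t^*$ and $F_t'$ on the clusters, and these two forests have the same components.

Root each component of $F_t^*$. Fix a depth-first preorder, and also the mirrored preorder, in which the children of every cluster are visited in reverse order. Each of our three orders deletes the edges of $T^*$ by increasing level. Within level $t$, they proceed respectively:

1. by decreasing position of the child endpoint in the preorder;
2. by decreasing position of the child endpoint in the mirrored preorder;
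3. by nondecreasing depth of the parent endpoint.

This defines $3(n-1)$ cuts, each indexed by an edge and an order. They depend only on $P$ and $U$. By Fact 2.2(i), their slacks sum to at most $3\tau$.

**Step 3: assigning the edges of $T'$ to distinct cuts.** Orient the forest $F_t'$ so that distinct edges have distinct tails. Let $e\in F_t'$ have tail $x$ and head $y$. All edges of $\mathsf{path}(e)$ have level at least $t$. Those of level $t$ form the path from $x$ to $y$ in $F_t^*$. Let $f_e$ be the first edge of this path.

- Suppose $y$ is not a descendant of $x$. Then $y$ precedes $x$ in one of the two preorders, and $f_e$ has child endpoint $x$. The child endpoint of every other edge on the path is $y$, an ancestor of $y$, or an ancestor of $x$, and so precedes $x$ in that preorder. Choose the corresponding order, 1 or 2.
- Suppose $y$ is a descendant of $x$. Then $f_e$ has parent endpoint $x$, and every other edge on the path has a deeper parent endpoint. Choose order 3.

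In the chosen order, $f_e$ is deleted before every other edge of $\mathsf{path}(e)$. Hence $e$ joins the two sides of the cut of $f_e$. It is a rival there, because $\ell(e)=\ell(f_e)$. The edge $f_e$ and the order determine $x$, and hence $e$. So distinct edges of $T'$ receive distinct cuts.

Apply Lemma 4.5 to the cuts of slack at most $1$. There are at most $3\tau$ other cuts, and for these use (4). Let $Z_{\rm all}$ be the sum of the variables $Z$ over all cuts of slack at most $1$. By Fact 2.1, on $\mathcal E$,
$$\sum_{e\in T'}\big(N(e)-N(f_e)\big)\le Z_{\rm all}+D(T)/4+Cn\lambda+C\tau\sqrt\lambda.\tag{11}$$
By the Minkowski and Cauchy–Schwarz inequalities, $\|Z_{\rm all}\|_{p_0}\lesssim\mathcal R(\tau,\delta)$ for every value of $U$. Also $\tau\sqrt\lambda\lesssim\mathcal R(\tau,\delta)$, because $\tau\log n\lesssim n\log(2+\tau)$ for $\tau\le n$.

**Step 4: correcting multiplicities.** The map $e\mapsto f_e$ need not be a bijection onto $T^*$. Put $c_f=|\{e\in T':f_e=f\}|-1\in[-1,2]$. It remains to bound $\sum_{f\in T^*}c_fN(f)$.

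Call $e\in T'$ *short* if $f_e$ is the only edge of level $\ell(e)$ on $\mathsf{path}(e)$, and *long* otherwise. Lemma 4.3 and the distinctness of the cuts give
$$\sum_{e\text{ long}}\rho_e^2\le96\tau.$$
A short edge $e$ joins the same two clusters as $f_e$. Since $F_t'$ is a forest, distinct short edges have distinct $f_e$. Moreover $|F_t'|=|F_t^*|$. So at each level, the number of $f$ with $c_f\ne0$ is at most twice the number of long edges. Hence $\sum_{c_f\ne0}\rho_f^2\le288\tau$. By Cauchy–Schwarz,
$$\sum_fc_fN(f)\le Z_0:=2\sqrt{288\tau+n\lambda}\,\Big(\sum_{f\in T^*}\frac{N(f)^2}{\rho_f^2+\lambda}\Big)^{1/2}.\tag{12}$$
Since $[N(f)]^2\lesssim\rho_f^2+\lambda$, we have $\|Z_0\|_{p_0}\lesssim\sqrt{(\tau+n\lambda)np_0/m}\lesssim\mathcal R(\tau,\delta)$.

Average (11) and (12) over $U$ and add (10). On $\mathcal E$, every $T$ satisfies
$$N(T)-N(T^*)\le D(T)/2+C\,\mathcal R(\tau,\delta)+\big(Z_0+\mathbb E_UZ_{\rm all}\big).$$
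The last term does not depend on $T$, and its $p_0$-norm is $O(\mathcal R(\tau,\delta))$. By Markov's inequality it is $O(\mathcal R(\tau,\delta))$ except with probability $\delta/8$. ∎

*Proof of Theorem 1.1.* On the event of Lemma 5.1,
$$0\le\widehat w(\widehat T)-\widehat w(T^*)=N(\widehat T)-N(T^*)-D(\widehat T)\le C\,\mathcal R(\tau,\delta)-D(\widehat T)/2.\tag{13}$$
Thus $D(\widehat T)\le2C\,\mathcal R(\tau,\delta)$. ∎

### 5.2 The hard instances

The same construction serves for learning and for testing. Let $n$ be large and $2\le q\le n/20$. There are $q$ *hubs* $H_i$, and $k=n-q-3\ge16q$ *leaves* $Y_j$. The three remaining *spare* variables are independent of the hubs and leaves. Until Section 6.2 they are also independent of each other.

Leaf $j$ *marks* a set of hubs, given by a vector $x_j\in\{0,1\}^q$ with $s_j\le R$ ones. With independent standard Gaussians $F,G_i,W_j$, define $P_x$ by
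$$H_i=\theta F+G_i,\qquad Y_j=\rho F+\beta\langle x_j,G\rangle+\sqrt{1-\beta^2s_j}\,W_j.$$
Given a spanning tree, root it at $H_1$, and call a leaf *correct* if its parent is a hub that it marks.

**Family I.** Take $\theta=\rho=0$, $q=\lfloor n/20\rfloor$, $R=2$ and $\beta^2=20\varepsilon/k$. An edge from a leaf to a hub that it marks has weight $w_1=-\frac12\log(1-\beta^2)\ge10\varepsilon/k$, and no edge is heavier. If all $s_j=1$, then $P_x$ is a forest of stars. In that case $\mathsf{opt}(P_x)=0$, and the best tree has weight $kw_1$.

**Family II.** For $\tau>0$ put $\sigma=\max(\bar\tau,\sqrt{\bar\tau})$, and suppose $q\ge\sigma/40$. Take
$$\theta^2=\frac{\sigma}{40q},\qquad\rho^2=\frac{\sigma}{40k},\qquad\alpha=\rho\theta,\qquad\beta=\frac{20\varepsilon}{k\alpha}.$$
Then $\theta\le1$, $\rho\le\theta/4$, and
$$k\alpha^2=\frac{\sigma^2}{1600q}\le\frac\tau{40},\qquad\frac1{\beta^2}\asymp\frac{n\sigma^2}{q\varepsilon^2}.\tag{14}$$
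For a small absolute constant $c_0$, call the parameters *admissible* if $\beta R^2\le c_0\alpha$, or equivalently if $20\varepsilon R^2\le c_0k\alpha^2$.

**Lemma 5.2.** *In Family II with admissible parameters, the following hold.*

*(i) For all $x$ and $x'$, we have $\mathsf{opt}(P_x)\le\tau$ and*
$$|J(P_x)-J(P_{x'})|\le\frac{20\varepsilon}k\Big|\sum_js_j-\sum_js_j'\Big|+\frac\varepsilon2.$$

*(ii) There are numbers $w_0$ and $\Delta\ge5\varepsilon/k$, not depending on $x$, such that a tree with $h$ correct leaves has weight at most $w_0+h\Delta$. The best tree has weight $w_0+\Delta\,|\{j:s_j\ge1\}|$.*

*Proof.* (i) Replace $Y_j$ by $(Y_j-\beta\langle x_j,H\rangle)/\sqrt{1-\beta^2s_j}$. The covariance matrix becomes the identity plus a rank-one matrix. This gives
$$2J(P_x)=q\log(1+\theta^2)+k\log(1+\rho^2)-\sum_j\log(1-\beta^2s_j)-\log(1+S_x),$$
where
$$S_x=q\theta^2+\sum_j\frac{(\rho-\beta\theta s_j)^2}{1-\beta^2s_j}=\frac\sigma{20}-2\alpha\beta\sum_js_j+O(k\beta^2R^2).$$
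Admissibility gives $k\beta^2R^2\le20c_0\varepsilon$. The function $\log(1+S)$ is $1$-Lipschitz for $S\ge0$. The difference bound follows once $c_0$ is small.

For $x=0$, put $S=\sigma/20$. Then
$$J(P_0)\le\tfrac12(S-\log(1+S))\le\min(S/2,S^2/4)\le\tau/40.$$
Hence $\mathsf{opt}(P_x)\le J(P_x)\le\tau/40+20\varepsilon R+\varepsilon/2\le\tau$, by admissibility and (14).

(ii) Put $\omega=\sqrt{(1+\theta^2)(1+\rho^2)}\in[1,2]$. The correlation between a leaf and a hub is $(\alpha+\beta)/\omega$ if the leaf marks the hub, and $\alpha/\omega$ otherwise. Two hubs have correlation $\theta^2/(1+\theta^2)\ge2\alpha\ge(\alpha+\beta)/\omega$. Two leaves have correlation between $0$ and $2\rho^2\le\alpha/\omega$.

Let $\Delta$ be the difference between the two leaf–hub weights. Then $\Delta\ge\alpha\beta/\omega^2\ge5\varepsilon/k$. Bounding the weight of each vertex's parent edge proves the upper bound. It is attained by taking a tree on the hubs and attaching each leaf to a best hub. ∎

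### 5.3 Structure learning lower bound

*Proof of Theorem 1.2.* In either family, let each leaf independently mark one uniformly random hub. Suppose that
$$m\beta^2\le(\log q)/20.\tag{15}$$
Give the algorithm the samples of $F$ and $G$ as well. The KL divergence of the data under $x$ from the data under $x=0$ is $-\frac{mk}2\log(1-\beta^2)\le mk\beta^2$. This bounds the mutual information between $x$ and the data.

For a fixed tree, the leaves are correct independently, each with probability at most $1/q$. By Chernoff's bound, at least $3k/4$ are correct with probability at most $\exp(-k\,\mathrm{kl}(\frac34\|\frac1q))\le q^{-k/6}$. Here $\mathrm{kl}$ is the binary KL divergence, and the last inequality holds for all $q\ge2$. By Fact 2.4, the output has at least $3k/4$ correct leaves with probability at most $0.3+6/k<9/10$.

We now check that a tree with fewer than $3k/4$ correct leaves is not $\varepsilon$-approximate.

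In Family I, the parent edge of an incorrect leaf has correlation at most $\beta^2$, and so has weight at most $w_1/10$. The parent edges of the hubs contribute at most $qw_1$. The excess divergence is therefore at least $(0.9k/4-q)w_1>\varepsilon$. So (15) must fail, and $m\gtrsim n\log n/\varepsilon$.

In Family II take $R=1$ and $q=\max(2,\lceil\sigma/40\rceil)$. Then $\sigma^2/q\asymp\bar\tau$ and $\log q\asymp\log(2+\bar\tau)$. If the parameters are admissible, Lemma 5.2 shows that $\mathsf{opt}(P_x)\le\tau$ and that the excess divergence is at least $k\Delta/4>\varepsilon$. So (15) must fail, and (14) gives $m\gtrsim n\bar\tau\log(2+\bar\tau)/\varepsilon^2$. If they are not admissible, then $\bar\tau\lesssim\varepsilon$, and the bound from Family I is already $\Omega(m^*)$. ∎

## 6 Proofs of testing results

### 6.1 Testing upper bound

*Proof of Theorem 1.3.* Let $t=\mathsf{opt}(P)$ and $\bar t=\min(t,n)$. By (13), replacing $\widehat T$ by $T^*$ in Algorithm 1 changes the estimate by $O(\mathcal R(t,1/20))$, with probability at least $19/20$. Put $V=-\frac12\log\det\widehat K-\widehat w(T^*)$. By Markov's inequality, it suffices to prove
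$$\mathbb E\,|V-b_{n,m}-t|\lesssim n/m+\sqrt{n\bar t/m}.\tag{16}$$

Root $T^*$. Let $z_v$ be the standardized residual of $v$ given its parent, with $z_v=v$ at the root. The correlation matrix $K$ of these residuals satisfies $-\frac12\log\det K=t$. Write their $m\times n$ sample matrix as $\mathbf GK^{1/2}$, where $\mathbf G$ has independent standard Gaussian entries. Let $\mathbf z_v$ be its columns, and let $W=\mathbf G^\top\mathbf G/m$.

The residuals are a triangular transformation of the variables, so
$$2(V-t)=Q-2\sum_{v\ne\text{root}}\zeta_v,\qquad Q=\sum_v\log(|\mathbf z_v|^2/m)-\log\det W.$$
Here $\zeta_v=\log(|\mathbf z_v|/|\Pi\mathbf z_v|)\ge0$, with $\Pi$ the projection orthogonal to the parent's sample vector. By (2), $\mathbb E\zeta_v\le1/(m-1)$. Bartlett's decomposition of $W$ gives $\mathbb EQ=2b_{n,m}$.

With $\varphi(x)=x-1-\log x\ge0$, write
$$Q=\operatorname{tr}\big((K-I)(W-I)\big)+\big(\operatorname{tr}W-n-\log\det W\big)-\sum_v\varphi(|\mathbf z_v|^2/m).$$
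We bound the fluctuations of the three terms.

- The first term has variance $2\|K-I\|_F^2/m\le8n\bar t/m$, by Fact 2.3.
- By Bartlett's decomposition, the second term is a sum of independent variables $\chi^2_{n(n-1)/2}/m$ and $\varphi(\chi^2_j/m)$, for $m-n<j\le m$. We have $\operatorname{Cov}(\chi^2_j,\log\chi^2_j)=2$ and $\operatorname{Var}\log\chi^2_j\le2/j+4/j^2$. Since $m\ge2n$,
$$\operatorname{Var}\varphi(\chi^2_j/m)\le\frac{2(m-j)^2}{jm^2}+\frac4{j^2}\lesssim\frac n{m^2}.$$
So the second term has variance $O(n^2/m^2)$.
- The last sum is nonnegative and has mean at most $n\log\frac m{m-2}\lesssim n/m$.

This proves (16). The running time is dominated by computing $\widehat K$.

The tester takes $m\ge C'm^*$ samples and accepts if $\widehat{\mathsf{opt}}\le\tau+\varepsilon/2$. If $t\le\tau$, the estimation error is below $\varepsilon/2$ once $C'$ is large. If $t=\tau+h$ with $h\ge\varepsilon$, then
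$$\bar t\log(2+\bar t)\lesssim\bar\tau\log(2+\bar\tau)+h\log n.$$
The error is then $O((\varepsilon+\sqrt{\varepsilon h})/\sqrt{C'})$, which is below $h/2$, and the tester rejects. ∎

### 6.2 Testing lower bound

Given a distribution $\nu$ on $\{0,\dots,R\}$, generate $x$ as follows. Independently for each leaf, draw $s_j\sim\nu$ and mark a uniformly random set of $s_j$ hubs.

**Lemma 6.1.** *Suppose that $\nu_0$ and $\nu_1$ have the same first $r$ moments, and that $\nu_1(0)\ge1/2$. Suppose also that $R\le q$, that $\beta^2R\le1/2$, and that (15) holds. Then the two resulting laws of the $m$ samples satisfy*
$$\mathsf{d_{TV}}^2\le2k\sum_{j>r}\big(2R^2q^{-0.9}\big)^j.$$

*Proof.* Reveal the samples of $F$ and $G$, and subtract $\rho F$ from each leaf. Given the revealed samples, the sample vectors of the $k$ leaves are independent and identically distributed.

For a single leaf with mark vector $x$, let $\Lambda_x$ be its likelihood ratio against $x=0$. Let $\bar\Lambda_0$ and $\bar\Lambda_1$ be the averages of $\Lambda_x$ under the two priors. Then $\bar\Lambda_1\ge1/2$. Subadditivity of the squared Hellinger distance and Jensen's inequality give
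$$\mathsf{d_{TV}}^2\le2k\,\mathbb E(\bar\Lambda_0-\bar\Lambda_1)^2,$$
where the expectation is over the samples of $G$ and of the leaf, under $x=0$.

By Mehler's formula, the ratio for one sample and $x\ne0$ is $\sum_i(\beta|x|)^i\,\mathsf h_i(\langle x,G\rangle/|x|)\,\mathsf h_i(Y)$, where the $\mathsf h_i$ are the orthonormal Hermite polynomials. Hence
$$\mathbb E\,\Lambda_x\Lambda_{x'}=(1-\beta^2\langle x,x'\rangle)^{-m}.$$
For integers $0\le S\le R$, Newton's interpolation formula gives
$$(1-\beta^2S)^{-m}=\sum_{j\le R}c_j\binom Sj,\qquad|c_j|\le2^je^{2m\beta^2j}\le(2q^{0.1})^j.$$
If $x$ and $x'$ are independent uniform sets of sizes $s$ and $s'$, then $\mathbb E\binom{\langle x,x'\rangle}j=\binom sj\binom{s'}j/\binom qj$. Therefore
$$\mathbb E(\bar\Lambda_0-\bar\Lambda_1)^2=\sum_{j\le R}c_j\,\frac{\big(\mathbb E_{\nu_0}\binom sj-\mathbb E_{\nu_1}\binom sj\big)^2}{\binom qj}.$$
The terms with $j\le r$ vanish. For the others, use $\binom Rj^2/\binom qj\le(R^2/q)^j$. ∎

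*Proof of Theorem 1.4.* The quantity $\mathsf{opt}$ is additive over independent blocks. Give the spare variables the law of $(V_1,V_2,h(V_1+V_2)+V_3)$, where the $V_i$ are independent standard Gaussians. As $h$ increases from $0$, their total correlation diverges while their pairwise informations stay bounded. By continuity, we can add any fixed nonnegative amount to $\mathsf{opt}$ under both hypotheses.

**Family I.** Let $\nu_0$ be the point mass at $1$, and let $\nu_1$ be uniform on $\{0,2\}$. Under $\nu_0$, we have $\mathsf{opt}(P_x)=0$.

Under $\nu_1$, let $k_2$ be the number of leaves that mark two hubs. Then
$$J(P_x)=-\tfrac{k_2}2\log(1-2\beta^2)\ge2k_2w_1.$$
The other leaves are independent of everything else, so every tree has weight at most $(k_2+q)w_1$. With probability $1-o(1)$ we have $k_2\ge k/3$, and then $\mathsf{opt}(P_x)\ge(k_2-q)w_1\ge\varepsilon$.

Add $\tau$ through the spare variables. A $(\tau,\varepsilon)$-tester then distinguishes the two priors. But under (15), Lemma 6.1 with $r=1$ gives $\mathsf{d_{TV}}^2=O(n^{-0.8})$. Hence $m\gtrsim n\log n/\varepsilon$ for every $\tau$. This settles the case $\tau\le\varepsilon$.

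**Family II.** Take $r=\lceil\log n\rceil$, $R=7r^2$ and $q=\max(\lceil\log^5n\rceil,\lceil\sigma/40\rceil)$. Use the priors of Fact 2.5, and let $\bar s$ be their common mean. Suppose for now that the parameters are admissible.

Call an outcome *typical* if $|\sum_js_j-k\bar s|\le k/80$ and, under $\nu_1$, at least half of the $s_j$ are zero. By Chebyshev's inequality, outcomes are typical with probability $1-o(1)$. Under $\nu_0$, no $s_j$ is zero. For typical $x$ from $\nu_0$ and typical $x'$ from $\nu_1$, Lemma 5.2 gives
$$\mathsf{opt}(P_{x'})-\mathsf{opt}(P_x)\ge k\Delta/2-\varepsilon>\varepsilon.$$
Use the spare variables to raise the largest value of $\mathsf{opt}(P_x)$, over typical $x$ from $\nu_0$, to exactly $\tau$. A $(\tau,\varepsilon)$-tester again distinguishes the two priors.

Since $R^2\lesssim q^{0.8}$, we have $2R^2q^{-0.9}=o(1)$. Under (15), Lemma 6.1 then gives $\mathsf{d_{TV}}=o(1)$. So (15) fails, and by (14),
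$$m\gtrsim\frac{n\sigma^2\log q}{q\varepsilon^2}.\tag{17}$$

If $\tau\ge\log^5n$, then $q\asymp\sigma=\bar\tau$. The parameters are admissible for large $n$, because $\varepsilon R^2\lesssim\log^4n$. In this case (17) is the second term of $m^*$.

If $\varepsilon<\tau<\log^5n$, then $q=\lceil\log^5n\rceil$ and $\sigma^2\gtrsim\tau\log(2+\tau)$. For admissible parameters, (17) is at least a constant times the second term of $m^*$ divided by $\log^5n$. For inadmissible parameters, $\sigma^2\lesssim\varepsilon\log^9n$, so the bound from Family I is $\Omega(m^*/\log^8n)$. ∎

## 7 Conclusion

We determined, up to absolute constants, how the cost of learning an approximate tree grows with the distance of a Gaussian from the tree models. Chow–Liu is optimal at every distance. Testing tree structure and estimating the distance cost as much as the corresponding learning problems.

Two questions remain. For $\varepsilon<\tau<\log^5n$, our bounds for $(\tau,\varepsilon)$-testing match only up to polylogarithmic factors, and testing may be slightly cheaper than learning there. Also, Lemma 4.4 relies on the linear structure of Gaussians, and we do not know whether $\log(2+\tau)$ is the right factor for discrete distributions.
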